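# Recovering Asymmetric Distributions from Order-p Means: Uniqueness among Splines and Log-Concave Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

The order-$p$ mean of a distribution on the real line minimises the expected $p$-th power of the distance. For a density with a unique mode, these means form a curve that starts at the mode ($p\to-1$) and passes through the median and the arithmetic mean. Symmetric distributions have constant means for $p>1$. We ask whether an asymmetric distribution can be recovered from its curve.

The answer is yes within the class of compactly supported distributions made of finitely many atoms and polynomial pieces. Any $N$ admissible exponents suffice, where $N$ depends only on the number of knots and the degree. Among multisets of $n$ numbers, almost every choice of $2n-1$ exponents above $1$ identifies all the asymmetric ones.

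The answer is no for log-concave densities. We construct a continuum of strictly log-concave densities whose order-$p$ means equal $p-1$ for every $p>-1$. They satisfy Pearson's rule for mean, median and mode exactly. Among distributions with a finite exponential moment, we characterise those whose means for $p>1$ lie on an increasing straight line, and we find the sharp bound on the decay rate of their right tails.

*Keywords:* order-$p$ means, identifiability, mode, Pearson's rule, splines.

## 1. Introduction

For a probability distribution $\gamma$ on $\mathbb R$ with finite moments and an exponent $p>1$, the order-$p$ mean is

$$\mu_p(\gamma)=\operatorname*{argmin}_{\mu\in\mathbb R}\int|\mu-x|^p\,\mathrm d\gamma(x).\tag{1}$$

For densities the definition extends to all $p>-1$ (Welk and Weickert 2021). Welk (n.d.) proved that, for a density with a unique, separated mode, the extended means tend to the mode as $p\to-1$. He also plotted the curves $p\mapsto\mu_p$ of several spline densities. These curves bend and jump in ways that reflect the shape of the density, which raises the inverse question:

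*Does the curve of order-$p$ means determine the distribution?*

Symmetric distributions must be excluded, since their means for $p>1$ all equal the centre of symmetry. In the asymmetric case there is no evident obstruction. There is no evident inversion formula either, because each exponent gives one equation for a moment about a different point.

**Pearson's rule.** The empirical relation

$$\text{mean}-\text{mode}\approx3\,(\text{mean}-\text{median})\tag{2}$$

goes back to Pearson (1895). Once the mode is placed at $p=-1$, it says that the points of the curve at $p=-1,1,2$ are collinear. One may therefore ask whether the whole curve can be a sloping straight line. It can, and infinitely many densities share the same line.

**Goals of this work.** We prove three results.

1. An asymmetric compactly supported distribution with finitely many atoms and polynomial pieces is determined, among all distributions of this kind, by any arc of its curve. If the number of knots and the degree are bounded, a bounded number of exponents is enough (Proposition 4). We require $p>1$ when there are atoms.
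2. Among distributions with a finite exponential moment, those with $\mu_p=c(p-1)$ for all $p>1$, where $c>0$, are characterised by an analytic extension property of the characteristic function (Proposition 5).
3. For every $c>0$, a continuum of strictly log-concave densities has $\mu_p=c(p-1)$ for all $p>-1$ and mode $-2c$ (Proposition 7).

**Structure of the paper.** Section 2 fixes notation and reviews earlier work. Section 3 treats spline distributions and Section 4 straight lines. Section 5 gives two examples in closed form, and Section 6 is a summary. Two calculations are deferred to Appendix A.

## 2. The curve of order-p means

### 2.1. Objective and balance functions

All distributions below have finite moments of every order. We identify a distribution with its density when it has one. It is *asymmetric* if it is not symmetric about any point. Put

$$E_{p,\gamma}(\mu)=\operatorname{sgn}(p)\int|\mu-x|^p\,\mathrm d\gamma(x)\quad(p\ne0),\qquad E_{0,\gamma}(\mu)=\int\ln|\mu-x|\,\mathrm d\gamma(x).$$

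We call $p$ *admissible* for $\gamma$ if $p>1$, or if $p>-1$ and $\gamma$ has a bounded density. Then $E_{p,\gamma}$ is continuous, and its global minimisers form a nonempty compact set. Each of them is an *order-$p$ mean*. We write $\mu_p(\gamma)$ only when the minimiser is unique.

For $p>1$, the mean $\mu_p(\gamma)$ is the unique zero of $S_\gamma(\cdot,p-1)$, where

$$S_\gamma(\mu,q)=\int\operatorname{sgn}(x-\mu)\,|x-\mu|^q\,\mathrm d\gamma(x),\qquad q>0.$$

If $\gamma$ is a bounded density that is $C^1$ near $\mu$, this balance function extends to $q>-2$ by

$$S_\gamma(\mu,q)=\int_0^\infty t^q\big(\gamma(\mu+t)-\gamma(\mu-t)\big)\,\mathrm dt.\tag{3}$$

For every $p>-1$ we then have

$$E_{p,\gamma}'(\mu)=-|p|\,S_\gamma(\mu,p-1),\tag{4}$$

with $|p|$ replaced by $1$ at $p=0$. To see this, split $\gamma$ into a compactly supported $C^1$ part and a part that vanishes near $\mu$. For the first, differentiate the density and integrate by parts. For the second, differentiate the kernel.

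### 2.2. Two tools

Section 3 uses the following published results. Transcendence degrees are taken over $\mathbb C$.

**Ax's theorem** (Ax 1971). Let $y_1,\dots,y_r$ be germs of holomorphic functions of one variable, and suppose that no nontrivial rational linear combination of them is constant. Then $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$.

**O-minimality.** Call a set or function *definable* if it is first-order definable, with parameters, in $(\mathbb R,+,\cdot,<,\exp)$. Every definable subset of $\mathbb R$ is a finite union of points and intervals (Wilkie 1996). We also use three further properties (van den Dries 1998, Chapters 3–4; van den Dries and Miller 1994).

- The finite members of a definable family of sets have bounded cardinality.
- A definable function on an interval is analytic on a subinterval.
- Definable maps do not increase dimension, and those with finite fibres preserve it. A definable subset of $\mathbb R^k$ of dimension below $k$ is a null set.

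### 2.3. Earlier work

Order-$p$ means of general distributions were studied by Fréchet (1948); Welk (n.d.) gives an account of their history. More recent work on the curve mainly deduces its properties from a given distribution. Kovchegov (2022) defined skewness by monotonicity of the curve and computed the curve of the lognormal distribution. Kovchegov, Negrón, Pertel, and Wang (2022) added further criteria and examples.

The closest inverse results known to us concern constant curves. Sakata (2016) studied convex bodies whose radial centres do not depend on the exponent. Elezi (2026) showed that $n$ points on a geodesic have a constant path of centres exactly when they are symmetric. He also proved that otherwise each value is taken at most $\lfloor(n-1)/2\rfloor$ times, developing an argument with Descartes' rule of signs that he credits to Blodgett. That bound compares a curve with a constant, whereas Proposition 4 compares two arbitrary curves from the spline class.

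Haldane (1942) and Hall (1980) justified (2) asymptotically for nearly normal distributions. We know of no earlier treatment of exactly straight sloping curves, or of distinct asymmetric distributions with the same curve.

## 3. Spline distributions

### 3.1. Definition and objective function

**Definition 1** (Spline distribution). Let $\mathcal S_{n,d}$ be the set of compactly supported probability distributions of the form

$$\gamma=\sum_{j=1}^n\Big(\alpha_{j,-1}\,\delta_{\xi_j}+\sum_{k=0}^d\alpha_{jk}\frac{(x-\xi_j)_+^k}{k!}\Big)$$

with distinct knots $\xi_j$ and real coefficients $\alpha_{jk}$. Here $(x-\xi)_+^0$ is the indicator of $x>\xi$. A *spline distribution* is a member of some $\mathcal S_{n,d}$.

Finite weighted data sets, histograms and finite mixtures of B-splines are of this form.

Let $J_k(t)=t^k|t|^p/((p+1)\cdots(p+k))$, with empty products equal to $1$. Then $J_{k+1}'=J_k$. Since $\gamma$ has compact support, differentiation in the sense of distributions gives

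$$\operatorname{sgn}(p)E_{p,\gamma}(\mu)=\big(J_{d+1}*\gamma^{(d+1)}\big)(\mu)=\sum_{j=1}^n\sum_{k=-1}^d\alpha_{jk}J_{k+1}(\mu-\xi_j).\tag{5}$$

This holds for $p>0$, and for $-1<p<0$ if there are no atoms. Away from the knots it follows that

$$\operatorname{sgn}(p)E_{p,\gamma}'(\mu)=\sum_{j=1}^nR_j(\mu,p)\,|\mu-\xi_j|^p,\tag{6}$$

with the rational functions

$$R_j(\mu,p)=\frac{p\,\alpha_{j,-1}}{\mu-\xi_j}+\sum_{k=0}^d\frac{\alpha_{jk}(\mu-\xi_j)^k}{(p+1)\cdots(p+k)}.\tag{7}$$

### 3.2. Uniqueness

By (6), an arc of the curve of means carries a linear relation between the functions $|\mu-\xi_j|^p$. We show in turn that this relation is nontrivial, that it is the only one, and that it determines $\gamma$.

In the first two lemmas, $U$ is an open interval without knots, and $p=p(\mu)$ is a nonconstant real analytic function on $U$.

**Lemma 1.** *For a spline distribution, the functions $R_j(\mu,p(\mu))$ do not all vanish identically on $U$.*

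*Proof.* Regard $Q_j=(\mu-\xi_j)R_j$ as a polynomial in $\mu$ over the field $\mathbb R(p)$. Its coefficients are regular at $p=1$. If $Q_j\neq0$, its leading coefficient does not vanish there. By Gauss's lemma, the monic greatest common divisor of the $Q_j$ also has coefficients regular at $p=1$, and it specialises to a common divisor of the $Q_j(\mu,1)$.

To the right of the support we have $E_{1,\gamma}'=1$, so (6) gives $\sum_jQ_j(\mu,1)=1$. The greatest common divisor is therefore $1$. Hence $\sum_jB_jQ_j=1$ for some $B_j\in\mathbb R(p)[\mu]$. Substituting the nonconstant function $p(\mu)$ proves the claim. □

**Lemma 2.** *Suppose that the functions $u_j=|\mu-\xi_j|^{p(\mu)}$, $1\le j\le n$, are linearly dependent over the field $K=\mathbb C(\mu,p(\mu))$. Then $\mu$ and $p(\mu)$ are algebraically independent, and the linear relation is unique up to a factor in $K$.*

*Proof.* Work with germs at a point of $U$, and put $L_j=\ln|\mu-\xi_j|$. The derivatives of the $L_j$ have distinct poles, so the $L_j$ are linearly independent modulo constants. By Ax's theorem, $\mu,L_1,\dots,L_n$ are algebraically independent.

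Let $r\ge1$ be the dimension of the space of $K$-linear relations between the $u_j$. The field $F=K(L,u)$ is generated over $K(L)$ by $n-r$ of the $u_j$. Thus

$$\operatorname{trdeg}F\le\operatorname{trdeg}K(L)+n-r.\tag{8}$$

Moreover, $F$ contains the $2n$ functions $L_j,\ pL_j$ and their exponentials.

Suppose first that these $2n$ functions are linearly independent over $\mathbb Q$ modulo constants. Ax's theorem and (8) give

$$2n+1\le\operatorname{trdeg}K+2n-r.$$

As $\operatorname{trdeg}K\le2$, we obtain $r=1$ and $\operatorname{trdeg}K=2$.

Otherwise there is a nontrivial relation $pB(L)=A(L)$. Here $B$ is a linear form with rational coefficients, and $A$ is such a form plus a constant. The independence of the $L_j$ forces $B\neq0$. So $p=A(L)/B(L)$ is a nonconstant element of $\mathbb C(L)$. It is therefore transcendental over $\mathbb C(\mu)$, and $\operatorname{trdeg}K(L)=n+1$.

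The polynomials $A$ and $B$ are coprime because $p$ is not constant. A second relation $pB_1(L)=A_1(L)$ gives $AB_1=A_1B$, so it is a rational multiple of the first. Consequently $2n-1$ of the functions $L_j,\ pL_j$ are linearly independent over $\mathbb Q$ modulo constants. Ax's theorem and (8) now give $2n\le2n+1-r$, and again $r=1$. □

When comparing two spline distributions $\gamma$ and $\tilde\gamma$, we write both over the union of their knots.

**Lemma 3.** *Suppose that $\gamma$ is not a point mass and that $R_i\tilde R_j=R_j\tilde R_i$ as rational functions, for all $i,j$. Then $\gamma=\tilde\gamma$.*

*Proof.* Put $\Phi_j(s)=\sum_{k\ge-1}\alpha_{jk}s^k$. At least two of the $\Phi_j$ are nonzero, since a compactly supported spline distribution with one knot is a point mass. For fixed $s\neq0$ and $p\to\infty$, formula (7) yields

$$R_j(ps,p)=\Phi_j-\frac1p\Big(\xi_j\Phi_j'+s\Phi_j'+\frac{s^2}{2}\Phi_j''\Big)+O(p^{-2}).$$

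The leading terms show that $\tilde\Phi_j=\rho\,\Phi_j$ for all $j$, with a single rational function $\rho(s)$. For $\Phi_j\ne0$ and all but finitely many $s$, we obtain

$$\frac{\tilde R_j(ps,p)}{R_j(ps,p)}=\rho-\frac1p\Big(s\rho'+\frac{s^2}{2}\rho''+\rho'\Big(\xi_j+s^2\frac{\Phi_j'}{\Phi_j}\Big)\Big)+O(p^{-2}).$$

The left-hand side does not depend on $j$. If $\rho'\not\equiv0$, the rational function $\xi_j+s^2\Phi_j'/\Phi_j$ is therefore the same for all these $j$. Its value at $s=0$ is $\xi_j$, which contradicts the distinctness of the knots.

Hence $\rho$ is constant and $\tilde\gamma=\rho\gamma$. Both distributions have mass one, so $\rho=1$. □

**Proposition 4.**

(a) *For all $n,d$ there is a number $N(n,d)$ with the following property. If $\gamma,\tilde\gamma\in\mathcal S_{n,d}$ have a common order-$p$ mean for $N(n,d)$ distinct exponents admissible for both, and $\gamma$ is asymmetric, then $\gamma=\tilde\gamma$.*

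(b) *For almost every $(p_1,\dots,p_{2n-1})\in(1,\infty)^{2n-1}$, the means $\mu_{p_1},\dots,\mu_{p_{2n-1}}$ determine every asymmetric multiset of $n$ real numbers among all multisets of $n$ real numbers.*

*Proof.* Let $Z(\gamma,\tilde\gamma)$ be the set of nonzero exponents, admissible for both distributions, at which they have a common mean. By (5), these sets form a definable family parametrised by the knots and coefficients. For (a) it suffices to show that $Z$ is finite when $\gamma$ is asymmetric and $\gamma\neq\tilde\gamma$.

Suppose that $Z$ is infinite. Then it contains an interval. The smallest common mean $m(p)$ is definable, so it is analytic on an open subinterval $I$.

Assume first that $m$ is a constant $m_0$ on $I$. If $m_0$ is a knot $\xi_i$, the $i$-th summand of (6) tends to zero as $\mu\to m_0$, unless $p<0$ and $\alpha_{i0}\ne0$. In that exceptional case $E_{p,\gamma}'$ has the same strict sign on both sides of $m_0$, which is impossible at a minimiser. Whether or not $m_0$ is a knot, we conclude that

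$$\sum_{j:\ \xi_j\ne m_0}R_j(m_0,p)\,|m_0-\xi_j|^p=0\qquad(p\in I).$$

By analyticity this holds for all $p>-1$. Taking $p=2,4,\dots$ shows that all odd moments of $\gamma$ about $m_0$ vanish. As the support is compact, $\gamma$ is symmetric, a contradiction.

Thus $m$ is not constant. After shrinking $I$, it has an analytic inverse $p(\mu)$ on an interval without knots. By (6) and Lemma 1, both $(R_j)$ and $(\tilde R_j)$ give nontrivial linear relations between the $u_j$. By Lemma 2, the equations $R_i\tilde R_j=R_j\tilde R_i$ hold along the arc. They hold identically, because $\mu$ and $p(\mu)$ are algebraically independent. Lemma 3 gives $\gamma=\tilde\gamma$, again a contradiction. This proves (a).

For (b), consider pairs of distinct multisets $(\mathcal X,\tilde{\mathcal X})$ of size $n$ with $\mathcal X$ asymmetric. By affine equivariance we may assume $\min\mathcal X=0$ and $\max\mathcal X=1$. These pairs form a definable set of dimension at most $2n-2$.

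Each pair has a finite set $Z$. Hence the tuples $(\mathcal X,\tilde{\mathcal X},p_1,\dots,p_{2n-1})$ with all $p_i\in Z$ also form a set of dimension at most $2n-2$. Its projection to $\mathbb R^{2n-1}$ is a null set and contains every choice of exponents for which identification fails. □

### 3.3. Complementary remarks

Any two spline distributions lie in a common $\mathcal S_{n,d}$. Infinitely many admissible exponents therefore identify an asymmetric spline distribution within the whole class. For an asymmetric B-spline mixture of the kind plotted by Welk (n.d.), an arbitrarily short arc with $-1<p<0$ is enough.

There are only countably many finite multisets of rational numbers. So, for all but countably many $p>1$, the single number $\mu_p$ distinguishes all their asymmetric empirical distributions. This concerns exact values and implies no numerical stability.

The dimension count in (b) follows the idea of Sontag (2002). For an earlier application of Ax's theorem to power functions, see Bays, Kirby, and Wilkie (2010).

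## 4. Straight lines of order-p means

After a shift and possibly a reflection, a sloping line takes the form $\mu_p=c(p-1)$ with $c>0$.

### 4.1. Characterisation

Consider the domain

$$\Omega=\{w\in\mathbb C:\ |\operatorname{Im}w|<c\,e^{\operatorname{Re}w}\}.$$

Its boundary is parametrised by $w(t)=\ln|t|+\mathrm ict$ for real $t\ne0$.

**Proposition 5.** *Let $c>0$, and let $X$ have distribution $\gamma$ and characteristic function $\varphi$. Assume $\mathbb Ee^{\delta|X|}<\infty$ for some $\delta>0$. The following are equivalent.*

(i) *$\mu_p(\gamma)=c(p-1)$ for all $p>1$.*

(ii) *There is a bounded continuous function $g$ on $\overline\Omega$, holomorphic in $\Omega$, such that $\varphi(t)=(1+\mathrm ict)\,g(w(t))$ for all real $t\ne0$.*

*Proof.* **Even exponents.** The map $z=te^{\mathrm ict}$ is invertible near $0$. Hence

$$\varphi(t)=(1+\mathrm ict)\,G(te^{\mathrm ict})\tag{9}$$

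defines a convergent power series $G(z)=\sum_k g_kz^k$. This is the classical substitution behind Lagrange inversion for the Lambert function (Corless *et al.* 1996). Since $\mathrm dz/z=(1+\mathrm ict)\,\mathrm dt/t$, we have

$$g_k=\frac1{2\pi\mathrm i}\oint\varphi(t)e^{-\mathrm ickt}\frac{\mathrm dt}{t^{k+1}}=\frac{\mathrm i^k}{k!}\,\mathbb E(X-ck)^k.\tag{10}$$

Under (i), the coefficients with odd $k$ vanish, so $G$ is even.

Under (ii), consider the part of $\Omega$ where $\operatorname{Re}w$ is sufficiently negative. There $g(w)$ agrees with $G(e^w)$ on the upper boundary arc and with $G(-e^w)$ on the lower one. A holomorphic function is determined by its continuous boundary values on an analytic arc. Thus $g(w)=G(e^w)=G(-e^w)$ in this part of $\Omega$, and $G$ is even in this case too.

We may therefore assume that $G$ is even. By (10), its coefficients are then real.

**A contour formula.** Fix a small $\varepsilon>0$. Let $\Omega_\varepsilon=\Omega\cap\{\operatorname{Re}w>\ln\varepsilon\}$, and let $\Lambda$ be its boundary, oriented upwards. Define $f$ on $\Lambda$ by $f(w(t))=\varphi(t)/(1+\mathrm ict)$ for $|t|\ge\varepsilon$, and by $f(w)=G(e^w)$ on the vertical segment.

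The two definitions agree at the corners. The function $f$ is bounded and Lipschitz, and $|f\,\mathrm dw|\le|\mathrm dt/t|$ on the two arcs. Appendix A.1 shows that, for non-integer $q>0$,

$$S_\gamma(cq,q)=\frac{\kappa_q}{2\mathrm i}\int_\Lambda f(w)e^{-qw}\,\mathrm dw,\qquad\kappa_q=\frac2\pi\Gamma(q+1)\cos\frac{\pi q}2\ne0.\tag{11}$$

**(ii) implies (i).** Here $f=g$ on $\Lambda$. The function $wg(w)$ is bounded on $\Lambda$ and grows at most linearly in $\Omega_\varepsilon$, which lies in a half-plane. By the Phragmén–Lindelöf principle it is bounded in $\Omega_\varepsilon$.

The integral of $g(w)e^{-qw}$ across $\Omega_\varepsilon$ at $\operatorname{Re}w=\ln T$ is therefore $O(T^{-q}\ln T)$. Letting $T\to\infty$ in Cauchy's theorem shows that (11) vanishes. Continuity covers integer $q$.

**(i) implies (ii).** Now the integral in (11) vanishes for almost all $q>0$. Take $\eta>0$ and $\operatorname{Re}v<\ln\varepsilon$. Multiplying that integral by $e^{(q-\eta)v}$ and integrating over $q>\eta$ shows that

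$$C_\eta(v):=\frac1{2\pi\mathrm i}\int_\Lambda\frac{f(w)e^{-\eta w}}{v-w}\,\mathrm dw=0.$$

Fubini's theorem applies because $fe^{-\eta w}$ is integrable on $\Lambda$. By analytic continuation, $C_\eta$ vanishes on the connected set $\mathbb C\setminus\overline{\Omega_\varepsilon}$.

The curve $\Lambda$ is a piecewise smooth Lipschitz graph over the imaginary axis, and $fe^{-\eta w}$ is bounded, Lipschitz and integrable on it. Its Cauchy integral is therefore bounded and extends continuously to $\overline{\Omega_\varepsilon}$. (For $v$ near $\Lambda$, subtract the value at the nearest point of $\Lambda$ on the portion $|\operatorname{Im}(w-v)|\le2$.) By Plemelj's jump formula, the boundary values from inside are $fe^{-\eta w}$.

Thus $g=e^{\eta w}C_\eta$ is a holomorphic extension of $f$. By uniqueness of boundary values it does not depend on $\eta$. The maximum principle for the bounded function $C_\eta$ gives

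$$|g(w)e^{-\eta w}|\le\varepsilon^{-\eta}\sup|f|.$$

Letting $\eta\to0$ shows that $g$ is bounded. By Morera's theorem it joins holomorphically with $G(e^w)$ across the vertical segment. This proves (ii). □

### 4.2. Densities with a common line

Proposition 5 suggests trying $g(w)=(1+\sigma^2e^{2w})^{-\ell}$, that is,

$$\varphi_{\ell,\sigma}(t)=\frac{1+\mathrm ict}{\big(1+\sigma^2t^2e^{2\mathrm ict}\big)^{\ell}},\qquad\ell=1,2,\dots\tag{12}$$

We must show that this is the characteristic function of a nonnegative density. For $p\le1$ we must also show that $c(p-1)$ is the unique global minimiser. By scaling, it is enough to treat $\sigma=1$.

**Lemma 6.** *Let $0<c\le1/e$, and let $a\in(0,1)$ solve $ae^{ca}=1$. Then $\varphi_{\ell,1}$ is the characteristic function of $-2\ell c+Y-W$, where $Y$ has the gamma distribution with shape $\ell$ and rate $a$, and $W\ge0$ is independent of $Y$.*

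*Proof.* Since $c\le1/e$, the equation $be^{-cb}=1$ has a solution $b\in(1,1/c]$. Let $A(s)=ae^{as}$ and $B(s)=be^{-bs}$ on $[0,c]$, and let both vanish elsewhere. On this interval $A\le1\le B$. Hence

$$V=B-A+A*B\ge0.$$

For the Laplace transforms, $\hat A(\lambda)=\int e^{-\lambda s}A(s)\,\mathrm ds$, direct integration gives

$$1+\hat A=\frac{\lambda-e^{-c\lambda}}{\lambda-a},\qquad1-\hat B=\frac{\lambda+e^{-c\lambda}}{\lambda+b}.$$

Their product is $1-\hat V$. In particular $1-\hat V(0)=1/(ab)>0$, and

$$\frac1{1-\lambda^2e^{2c\lambda}}=e^{-2c\lambda}\cdot\frac a{a-\lambda}\cdot\frac b{b+\lambda}\cdot\frac{1-\hat V(0)}{1-\hat V(\lambda)}.\tag{13}$$

At $\lambda=\mathrm it$, the four factors are characteristic functions. They belong to the constant $-2c$, an exponential variable, the negative of an exponential variable, and the negative of a geometric sum of nonnegative variables.

Raise (13) to the power $\ell$, and absorb the numerator of (12) into one of the factors $b/(b+\lambda)$:

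$$(1+c\lambda)\frac b{b+\lambda}=cb+(1-cb)\frac b{b+\lambda}.$$

Since $cb\le1$, this again belongs to a nonpositive variable. □

**Proposition 7.** *Let $c>0$ and $\sigma\ge ec$.*

(a) *The function (12) is the characteristic function of a bounded density $\gamma_{\ell,\sigma}$ with a finite exponential moment. Its variance is $2\ell\sigma^2-c^2$, and $\mu_p(\gamma_{\ell,\sigma})=c(p-1)$ for all $p>1$.*

(b) *The density $\gamma_{1,\sigma}$ is unimodal with mode $-2c$. For every $p>-1$, its unique order-$p$ mean is $c(p-1)$.*

(c) *If $\sigma/c$ exceeds an absolute constant, then $\gamma_{3,\sigma}$ is positive, $C^3$ and strictly log-concave, and it has the properties in (b).*

*Proof.* Take $\sigma=1$, and write $\gamma=\gamma_{\ell,1}$ and $m=-2\ell c$.

(a) Lemma 6 gives a bounded density. Its characteristic function is analytic at $0$, so an exponential moment is finite. Expanding (12) gives $\mathbb EX=c$ and $\mathbb EX^2=2\ell$.

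The poles of $(1+e^{2w})^{-\ell}$ have $\operatorname{Re}w=0$ and $|\operatorname{Im}w|\ge\pi/2>c$, so they lie outside $\overline\Omega$. The function is bounded for $|\operatorname{Re}w|\ge1$, and the part of $\overline\Omega$ with $|\operatorname{Re}w|\le1$ is compact. Proposition 5 proves (a).

Before turning to (b) and (c), we extend the balance equation. By Lemma 6, $\gamma$ agrees on $(m,\infty)$ with $h(x)=P(x)e^{-ax}$ for a polynomial $P$. For $D=\mu-m>0$, formula (3) becomes

$$\begin{aligned}S_\gamma(\mu,q)={}&D^{q+1}\int_0^1s^q\big(h(\mu+Ds)-h(\mu-Ds)\big)\,\mathrm ds\\&+D^{q+1}\int_1^\infty s^qh(\mu+Ds)\,\mathrm ds-\int_{-\infty}^m(\mu-x)^q\gamma(x)\,\mathrm dx.\end{aligned}$$

Each term is jointly real analytic for $\mu>m$ and $q>-2$. Together with (a), this yields

$$S_\gamma(cq,q)=0\qquad\text{for all }q>-2.\tag{14}$$

(b) Now $m=-2c$. Lemma 6 gives

$$e^{ax}\gamma(x)=ae^{am}\,\mathbb E\big[e^{-aW};\,W\ge m-x\big].$$

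This function is nondecreasing, tends to $0$ at $-\infty$, and is a positive constant on $[m,\infty)$. Multiplying (3) by $e^{a\mu}$ therefore shows that $e^{a\mu}S_\gamma(\mu,q)$ is strictly decreasing for $\mu>m$. By (14), it changes sign at $cq$.

It remains to prove $S_\gamma(\mu,q)>0$ for $\mu<m$. Fourier inversion of (12) gives

$$\gamma''(x)=\gamma(x+2c)-\delta_m+c\,\delta_m'\tag{15}$$

in the sense of distributions. So $\gamma$ is $C^1$ and convex on $(-\infty,m)$. Being nonnegative and integrable, it is nondecreasing there and tends to zero at $-\infty$. With $M=\gamma(m)$ we also have $\gamma(m-)\le M$ and $\gamma(m+t)=Me^{-at}$ for $t\ge0$. Thus $\gamma$ is unimodal with mode $m$.

Since $e^{-2ac}=a^2<1$, we obtain for almost all $x<m$

$$\gamma''(x)=\gamma(x+2c)\ge\min\{\gamma(x),a^2M\}\ge a^2\gamma(x).$$

The function $v(t)=\gamma(m-t)-Me^{-at}$ therefore satisfies $v''\ge a^2v$, with $v(0+)\le0$ and $v(\infty)=0$. It is convex wherever it is positive, so $v\le0$. In other words, $\gamma(m-t)\le\gamma(m+t)$ for all $t>0$.

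Let $\mu<m$ and $t>0$. If $\mu+t\le m$, then $\gamma(\mu+t)\ge\gamma(\mu-t)$ by monotonicity. Otherwise

$$\gamma(\mu+t)\ge\gamma(2m-\mu-t)\ge\gamma(\mu-t).$$

Equality for almost all $t$ would make $\gamma$ symmetric about $\mu$, but its mean is $c$. Hence $S_\gamma(\mu,q)>0$.

By (4) and continuity, $E_{p,\gamma}$ decreases strictly up to $c(p-1)$ and increases strictly afterwards.

(c) Appendix A.2 shows that, for small $c$, the density is positive and $C^3$ with $(\ln\gamma)''<0$. For each $t>0$, the ratio $\gamma(\mu+t)/\gamma(\mu)$ is then strictly decreasing in $\mu$, and $\gamma(\mu-t)/\gamma(\mu)$ is strictly increasing. By (3), $S_\gamma(\mu,q)/\gamma(\mu)$ is strictly decreasing. Now (4) and (14) identify the unique minimiser.

Finally, (3) gives $(q+2)S_\gamma(cq,q)\to2\gamma'(-2c)$ as $q\downarrow-2$. Thus $\gamma'(-2c)=0$, and the mode is $-2c$. □

### 4.3. Complementary remarks

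For fixed $c$, the densities in Proposition 7(c) have different variances, and they are asymmetric because their curve is not constant. They answer the question of the introduction in the negative. Each has mode $-2c$, median $0$ and mean $c$, so (2) holds with equality.

Finite mixtures of these densities have the same unique minimisers. Knowing finitely many moments in addition does not restore uniqueness. Indeed, for $k+2$ values of $\sigma$, some nontrivial linear combination of the $\gamma_{1,\sigma}$ has vanishing moments of orders $0,\dots,k$. Its positive and negative coefficients define two mixtures with the same first $k$ moments. They differ because their components have distinct exponential rates on the right.

The threshold $1/e$ in Lemma 6 is the familiar non-oscillation threshold for $u'(t)=-u(t-c)$ (Győri and Ladas 1991). Here it corresponds to the fastest tail decay that a straight line permits. Let $\omega\approx0.2785$ be the positive solution of $\omega e^{\omega+1}=1$.

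**Proposition 8.** *If $X$ has order-$p$ mean $c(p-1)$ for all $p>1$, with $c>0$, then $\mathbb Ee^{\omega X/c}=\infty$. For the density $\gamma_{1,ec}$, one has $\mathbb Ee^{\lambda X}<\infty$ whenever $0\le\lambda<\omega/c$.*

*Proof.* Put $\lambda=\omega/c$. The inequality $y^q\le(q/(e\lambda))^qe^{\lambda y}$ for $y\ge0$ gives

$$\mathbb E(X-cq)_+^q\le(cq)^q\,\mathbb E\big[e^{\lambda X};X>cq\big].$$

The left-hand side equals $\mathbb E(cq-X)_+^q$. For $q\ge2$ this is at least $\frac14(cq)^q\,\mathbb P(X\le c)$. The probability is positive because $\mathbb EX=c$. So $\mathbb E[e^{\lambda X};X>cq]$ does not tend to zero as $q\to\infty$, which proves the first assertion.

The right tail of $\gamma_{1,\sigma}$ is exponential, with rate $a$ given by $\sigma ae^{ca}=1$. At $\sigma=ec$ this rate is $\omega/c$. □

## 5. Demonstrations

### 5.1. A straight-line density in closed form

Let $0<c\le1/e$ and $ae^{ca}=1$. The median of $\gamma_{1,1}$ is $0$, so this density equals $\frac a2e^{-ax}$ for $x\ge-2c$. Equation (15) then determines it on successive intervals of length $2c$ to the left. The result is

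$$\gamma_{1,1}(x)=\frac a2e^{-ax}+(x+c)\sum_{1\le k<-x/(2c)}\frac{(x+2kc)^{2k-2}}{(2k-1)!}.\tag{16}$$

To check this, let $T_k$ be the $k$-th term including the factor $x+c$, extended by zero to $x\ge-2kc$. Then $T_1''=-\delta_{-2c}+c\,\delta_{-2c}'$, and $T_k''(x)=T_{k-1}(x+2c)$ for $k\ge2$.

The terms are shifted Abel polynomials. As $c\to0$, the density (16) tends to the Laplace density $\frac12e^{-|x|}$.

### 5.2. The lognormal distribution

Non-uniqueness is not confined to straight lines. Let $\gamma$ be the standard lognormal density. Kovchegov (2022) showed that $\mu_p(\gamma)=e^{(p-1)/2}$. We claim that all the densities

$$\gamma(x)\Big(1+\theta\,\frac{\ln^2x+\ln x-1}{x}\Big),\qquad x>0,\quad0\le\theta\le1/e,\tag{17}$$

have these same means for every $p>1$. The proof uses the extension to negative exponents.

Kovchegov's substitution $x=\mu e^s$ gives, for $\mu>0$ and all $q>-2$,

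$$S_\gamma(\mu,q)=\frac{\mu^q}{\sqrt{2\pi}}\ \mathrm{p.v.}\!\int\operatorname{sgn}(s)\,\big|2\sinh\tfrac s2\big|^q\,e^{qs/2-(s+\ln\mu)^2/2}\,\mathrm ds.$$

Passing from a symmetric cut-off of size $\varepsilon$ in $x$ to one in $s$ costs only $O(\varepsilon^{q+2})$. At $\mu=e^{q/2}$ the integrand is odd, so the integral vanishes.

Put $h(x)=\gamma''(x/e)$. For $q>0$, two integrations by parts in (3) give

$$S_h(\mu,q)=e^{q+1}q(q-1)\,S_\gamma(\mu/e,q-2).$$

This also vanishes at $\mu=e^{q/2}$. Finally, $\int h=0$ and

$$h(x)=e^{5/2}\,\frac{\ln^2x+\ln x-1}{x}\,\gamma(x).$$

The fraction has minimum $-e$, so (17) is a probability density. This proves the claim.

## 6. Summary

Within the class of spline distributions, symmetry is the only obstruction to recovering a distribution from its order-$p$ means. A bounded number of admissible exponents suffices once the number of knots and the degree are bounded.

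For asymmetric log-concave densities, even the full curve on $(-1,\infty)$ together with the mode can fail to identify the distribution. Our counterexamples come from a characterisation of straight curves under an exponential moment condition, and they satisfy Pearson's rule exactly.

All our counterexamples have unbounded support. We do not know whether two distinct asymmetric distributions with compact support can share their curve. An explicit value for $N(n,d)$ also remains to be found.

## A. Detailed calculations

### A.1. The contour formula

We derive (11). Choose $\varepsilon$ so small that the power series on both sides of (9) converge and agree for complex $|t|\le2\varepsilon$.

Let $q>0$ be a non-integer, and let $T$ consist of the terms of the sine series of degree less than $q$. The classical Mellin transform of the sine gives

$$\operatorname{sgn}(y)|y|^q=\kappa_q\int_0^\infty\big(\sin(ty)-T(ty)\big)\,t^{-q-1}\,\mathrm dt.$$

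See Pinelis (2011) for moment formulas of this kind. The integral of the absolute value is a constant times $|y|^q$. We may therefore put $y=X-cq$ and take expectations under the integral.

Write $\psi(t)=\varphi(t)e^{-\mathrm icqt}=\sum_k\psi_kt^k$. Splitting the integral at $\varepsilon$ yields

$$\frac{S_\gamma(cq,q)}{\kappa_q}=\operatorname{Im}\sum_k\frac{\psi_k\varepsilon^{k-q}}{k-q}+\operatorname{Im}\int_\varepsilon^\infty\psi(t)\,t^{-q-1}\,\mathrm dt.\tag{18}$$

For $0<t\le\varepsilon$, consider the two functions

$$\sum_k\frac{\psi_kt^{k-q}}{k-q}\qquad\text{and}\qquad\sum_k\frac{g_ke^{(k-q)w(t)}}{k-q}.$$

By (9), both have derivative $\psi(t)t^{-q-1}$. Their difference is thus constant. It is also $t^{-q}$ times a power series, so it is zero because $q$ is not an integer.

The $g_k$ are real and $w(-\varepsilon)=\overline{w(\varepsilon)}$. The first term in (18) is therefore

$$\frac1{2\mathrm i}\int_{w(-\varepsilon)}^{w(\varepsilon)}G(e^w)e^{-qw}\,\mathrm dw.$$

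The integral in (18) equals $\int fe^{-qw}\,\mathrm dw$ along the upper arc of $\Lambda$, traversed outwards. Since $f(\bar w)=\overline{f(w)}$, its complex conjugate is the outward integral along the lower arc. Adding the contributions gives (11).

### A.2. Log-concavity

Let $\ell=3$ and $\sigma=1$, and denote the density by $\gamma_c$. We include the limiting case $c=0$. Then

$$\gamma_c(x)=\frac1{2\pi\mathrm i}\int_{\mathrm i\mathbb R}H_c(\lambda)e^{-\lambda x}\,\mathrm d\lambda,\qquad H_c(\lambda)=\frac{1+c\lambda}{(1-\lambda^2e^{2c\lambda})^3}.$$

Suppose $e^{-4c}\ge\frac12$. For $|\operatorname{Re}\lambda|\le2$ and $|\lambda|\ge2$, we have $|1-\lambda^2e^{2c\lambda}|\ge|\lambda|^2/4$. Hence $|H_c(\lambda)|\le C|\lambda|^{-5}$ there, uniformly in $c$. For small $c$, Rouché's theorem shows that the only poles in $|\lambda|<2$ are the triple poles $a$ and $-b$ from Lemma 6. Both $a$ and $b$ tend to $1$ as $c\to0$.

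It follows that $\gamma_c\in C^3$. By dominated convergence, $\gamma_c$ and its first three derivatives converge uniformly to those of

$$\gamma_0(x)=\tfrac1{16}\big(3+3|x|+x^2\big)e^{-|x|}.$$

This limit satisfies

$$(\ln\gamma_0)''(x)=-\frac{3+6|x|+2x^2}{(3+3|x|+x^2)^2}<0.\tag{19}$$

To control the tails, move the contour to $\operatorname{Re}\lambda=\pm2$. With $a_+=a$ and $a_-=b$, this gives

$$\gamma_c(\pm x)=e^{-a_\pm x}\big(P_c^\pm(x)+r_c^\pm(x)\big),\qquad x\ge0.$$

The quadratic polynomials $P_c^\pm$ come from the residues. Their coefficients converge to those of $(3+3x+x^2)/16$. Once $a,b\le\frac32$, the bound on $H_c$ shows that $r_c^\pm$ and its first two derivatives are $O(e^{-x/2})$, uniformly in $c$. Consequently

$$(\ln\gamma_c)''(x)=-\frac2{x^2}+O(|x|^{-3})\qquad(|x|\to\infty),$$

uniformly for small $c$.

There is thus a fixed $R$ such that $\gamma_c>0$ and $(\ln\gamma_c)''<0$ for $|x|\ge R$ and all small $c$. On $[-R,R]$, the same inequalities follow for small $c$ from (19) and uniform convergence.

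## References

Ax J (1971). "On Schanuel's Conjectures." *Annals of Mathematics*, **93**, 252–268.

Bays M, Kirby J, Wilkie AJ (2010). "A Schanuel Property for Exponentially Transcendental Powers." *Bulletin of the London Mathematical Society*, **42**, 917–922.

Corless RM, Gonnet GH, Hare DEG, Jeffrey DJ, Knuth DE (1996). "On the Lambert W Function." *Advances in Computational Mathematics*, **5**, 329–359.

Elezi A (2026). "Sharp Rigidity of Hyperbolic p-Barycenters." arXiv:2611.32847.

Fréchet M (1948). "Les valeurs typiques d'ordre nul ou infini d'un nombre aléatoire." *Revue de l'Institut International de Statistique*, **16**, 1–22.

Győri I, Ladas G (1991). *Oscillation Theory of Delay Differential Equations.* Clarendon Press, Oxford.

Haldane JBS (1942). "The Mode and Median of a Nearly Normal Distribution with Given Cumulants." *Biometrika*, **32**, 294–299.

Hall P (1980). "On the Limiting Behaviour of the Mode and Median of a Sum of Independent Random Variables." *Annals of Probability*, **8**, 419–430.

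Kovchegov Y (2022). "A New Life of Pearson's Skewness." *Journal of Theoretical Probability*, **35**. arXiv:2009.10305.

Kovchegov Y, Negrón A, Pertel C, Wang C (2022). "Extensions of True Skewness for Unimodal Distributions." arXiv:2209.11139.

Pearson K (1895). "Contributions to the Mathematical Theory of Evolution. II. Skew Variation in Homogeneous Material." *Philosophical Transactions of the Royal Society of London A*, **186**, 343–414.

Pinelis I (2011). "Positive-Part Moments via the Fourier–Laplace Transform." *Journal of Theoretical Probability*, **24**, 409–421.

Sakata S (2016). "Stationary Radial Centers and Characterization of Convex Polyhedrons." arXiv:1603.08324.

Sontag ED (2002). "For Differential Equations with r Parameters, 2r+1 Experiments Are Enough for Identification." *Journal of Nonlinear Science*, **12**, 553–583.

van den Dries L (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

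van den Dries L, Miller C (1994). "On the Real Exponential Field with Restricted Analytic Functions." *Israel Journal of Mathematics*, **85**, 19–56.

Welk M (n.d.). "Extended Order-p Means and Modes of Continuous Densities." Manuscript, *Austrian Journal of Statistics*.

Welk M, Weickert J (2021). "PDE Evolutions for M-Smoothers in One, Two, and Three Dimensions." *Journal of Mathematical Imaging and Vision*, **63**, 157–185.

Wilkie AJ (1996). "Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function." *Journal of the American Mathematical Society*, **9**, 1051–1094.
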